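# Selectivity and Rotation Approximate Every Ball-Preserving Linear Recurrence at All Sequence Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal approximation theorems for state-space models usually fix a horizon or assume that the target forgets its past. We prove one that does neither. The targets are all recurrences $h_t=A_th_{t-1}+b_t$ on $\mathbb R^n$ whose token-dependent updates map the unit ball into itself. Their transitions may be dense, noncommuting, singular, or lossless. For every $\varepsilon>0$, one fixed stack tracks every such recurrence within $\varepsilon$ on all sequences of all lengths. It consists of diagonal selective layers with gates in $[0,1]$ and $n$ input-dependent orthogonal layers, and its state size is polynomial in $n$ and $\log(1/\varepsilon)$. The stack has bounded states and continuous selectors and readout, and it runs in exact arithmetic. The number $n$ is optimal: with fewer orthogonal layers, no such stack has smaller worst-case error than the zero output, whatever its width and its number of diagonal layers. Together these results give a Krohn–Rhodes decomposition for this class of continuous-state systems, with its exact group complexity.

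## 1 Introduction

A linear recurrent layer must choose how freely its state coordinates interact. Mamba keeps them separate and lets each token set a diagonal gate (Gu and Dao, 2024). Unitary networks mix the coordinates but lose no information (Arjovsky et al., 2016). Delta-rule models mix and forget in the same update (Yang et al., 2024; Grazzi et al., 2025). All three are meant to run with a fixed state on streams of any length.

Approximation theory covers only part of this setting. Maruyama (2026) proves that one clocked diagonal selective scan approximates every continuous causal map on a fixed horizon $T$, with width exponential in $T$. That paper closes by pointing to tensor-train recurrences $z_t=G_t(x_t)z_{t-1}$, which describe many targets compactly but mix channels. Theorems whose model size does not depend on $T$ typically assume fading memory (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018) or a finite-state target (Sarrof et al., 2024).

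A product of contractions satisfies neither assumption. It may erase one direction immediately, a second after a million steps, and a third never. These directions can drift, and the input decides all the time scales. An approximation that makes a fixed error in every window fails, because the surviving direction collects the errors of arbitrarily many windows.

We show that fixed size is nevertheless possible, using only layers that forget without mixing and layers that mix without forgetting. The construction charges every error to the norm that a trajectory loses. Since the total loss is bounded, so is the total error. One stage removes the current rotation, measures time by lost volume, and eliminates the fastest-decaying direction. The motion of the remaining directions creates a new rotation, which the next stage removes.

Our contributions concern stacks with bounded states and continuous selectors, in exact arithmetic:

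- We construct one stack that approximates all ball-preserving affine recurrences on $\mathbb R^n$, uniformly over all lengths. It has $n$ orthogonal layers and size polynomial in $n$ and $\log(1/\varepsilon)$.
- We prove that $n$ orthogonal layers are necessary for any error below the trivial one. Products of delta-rule projections already require $n-1$, although their factors have no negative or complex eigenvalues.
- We give explicit selectors that do not depend on the length and need no external clock.

Section 2 defines the targets and the model. Section 3 proves the approximation theorem, and Section 4 proves the lower bound. Section 5 realizes the construction with continuous selectors. Section 6 compares the results with earlier work.

## 2 Selective stacks with rotation

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. A *contraction* is a matrix with $\|A\|\le1$. For invertible $A$, write $\operatorname{pol}(A)=A(A^\top A)^{-1/2}$. Scalar functions act on symmetric matrices through their eigenvalues. We identify an affine map $(A,b)$ with the matrix $\left(\begin{smallmatrix}A&b\\0&1\end{smallmatrix}\right)$. The letter $C$ denotes absolute constants.

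### 2.1 Targets and the length-uniform approximation problem

Consider the compact token space

$$\mathfrak B_n=\{(A,b): |Ah+b|\le1\text{ for all }h\in\mathbb R^n\text{ with }|h|\le1\}.$$

A sequence of tokens $x_t=(A_t,b_t)$ defines

$$h_0=0,\qquad h_t=A_th_{t-1}+b_t. \tag{1}$$

The token $(0,u)$ loads any initial state $u$ in the ball. The *uniform error* of a model with outputs $\widehat h_t$ is

$$\sup_{t\ge1}\ \sup_{x_{1:t}}\ |\widehat h_t-h_t|. \tag{2}$$

The class contains all tensor-train recurrences with contractive cores. In particular, it contains products of the gated delta-rule transitions $\alpha(I-\beta kk^\top)$ with $\alpha\in[0,1]$, $\beta\in[0,2]$, and $|k|=1$. It also contains driven recurrences with $\|A\|+|b|\le1$ and, after a change of coordinates, every affine recurrence with an invariant ellipsoid. It does not contain every bounded recurrence, nor the ungated delta rule with arbitrary values.

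### 2.2 Gate layers and rotation layers

**Definition 2.1 (Regular stack).** A stack over a compact token space $X$ has finitely many layers, with states $z^1,\dots,z^L$ and fixed initial values. It computes

$$z_t^j=M^j(x_t,z_{t-1}^{<j})\,z_{t-1}^j+a^j(x_t,z_{t-1}^{<j}),\qquad \widehat h_t=\rho(z_t). \tag{3}$$

Each layer has one of two types. In a *gate layer*, $M^j$ is diagonal with entries in $[0,1]$. In a *rotation layer*, $M^j$ is orthogonal. The stack is *regular* if its reachable states are bounded, and the selectors $M^j,a^j$ and the readout $\rho$ are continuous on the closures of the sets of arguments that occur.

A selector can recompute the current lower states $z_t^{<j}$ from its arguments. It thus sees the lower layers at two consecutive positions, as it would through a short causal convolution. No selector sees its own layer, so each layer is an affine scan. Unlike Maruyama (2026), we allow the gate values $0$ and $1$, which erase and hold exactly, and a nonlinear readout.

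## 3 Universal approximation by loss-proportional reduction

### 3.1 Main theorem

**Theorem 3.1 (Length-uniform universal approximation).** *Let $n\ge1$ and $0<\varepsilon<1$. There is a regular stack over $\mathfrak B_n$ with uniform error at most $\varepsilon$. It has $n$ rotation layers and*

$$O\big(n^3(n\log(2n)+\log(1/\varepsilon))^2\big)$$

*gate layers. Every layer has width $O(n^2)$.*

The stack can be composed with any continuous token map $X\to\mathfrak B_n$ and any continuous function of $h_t$. All causal rules of this form are therefore approximable uniformly in length.

We fix a parameter $\ell\ge3$, to be chosen at the end, and put

$$\eta=e^{-\ell}\le\tfrac1{20},\qquad \Lambda=40n\ell,\qquad K=36\Lambda n\ell. \tag{4}$$

### 3.2 The expressivity mechanism

For a contraction $A$, define the losses

$$d_A(v)=(|v|^2-|Av|^2)^{1/2},\qquad d_A^*(y)=d_{A^\top}(y).$$

Let $|b|_A$ be the least $e\in[0,\infty]$ such that $|\langle y,b\rangle|\le e\,d_A^*(y)$ for all $y$, with $|b|_A=\infty$ if no finite $e$ works. Then $|b|\le|b|_A$.

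A *system* is a recurrence (1) with contractive transitions and with every $|b_t|_{A_t}$ finite. Its *energy* is

$$\mathcal E_t=\Big(\sum_{s\le t}|b_s|_{A_s}^2\Big)^{1/2}.$$

We say that $A'$ is *$\gamma$-close* to $A$ if

$$|\langle y,(A'-A)v\rangle|\le\gamma\,d_A(v)\,d_A^*(y)\qquad\text{for all }v,y. \tag{5}$$

Such a perturbation leaves lossless vectors untouched. Two properties follow directly from the definition. Closeness is preserved when both matrices are multiplied by the same contraction, on either side. Moving singular values within $[0,4\eta]$, with the singular vectors fixed, gives a $5\eta$-close matrix.

**Lemma 3.2 (Close errors do not accumulate).** *Every system satisfies*

$$|h_t|\le\mathcal E_t,\qquad \sum_{s\le t}d_{A_s}(h_{s-1})^2\le4\mathcal E_t^2. \tag{6}$$

*Suppose that each $A_s'$ is $\gamma$-close to $A_s$, with $\gamma\le1/4$. Then $A_s'$ is a contraction, $|b|_{A_s'}\le2|b|_{A_s}$ for all $b$, and the state $h_t'$ of $(A_s',b_s)$ satisfies $|h_t'-h_t|\le8\gamma\mathcal E_t$.*

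*Proof.* Put $D=(I-A^\top A)^{1/2}$ and $D_*=(I-AA^\top)^{1/2}$. We can write $b=D_*u$ with $|u|=|b|_A$. The matrix $\left(\begin{smallmatrix}A&D_*\\D&-A^\top\end{smallmatrix}\right)$ is orthogonal, so

$$|h_s|^2+|D_sh_{s-1}-A_s^\top u_s|^2=|h_{s-1}|^2+|u_s|^2.$$

Summation and the triangle inequality give (6).

Next, (5) gives $|(A'-A)v|\le\gamma d_A(v)$. Since $d_A^*(Av)\le d_A(v)$, it also gives $|\langle Av,(A'-A)v\rangle|\le\gamma d_A(v)^2$. Hence

$$|v|^2-|A'v|^2\ge(1-2\gamma-\gamma^2)\,d_A(v)^2\ge d_A(v)^2/4.$$

The same holds for the transposes, which proves the claims about $A'_s$.

Finally, $h'-h$ is the state of the system with transitions $A_s$ and inputs $(A_s'-A_s)h'_{s-1}$. Its energy is at most $2\gamma(\sum_s d_{A_s'}(h'_{s-1})^2)^{1/2}$, which is at most $8\gamma\mathcal E_t$ by (6). ∎

The next lemma shows that, once rotation has been removed, a truncated iterated-integral expansion is close in this strong sense. Consider

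$$\dot v=-H(s)v+f(s),\qquad f(s)=H(s)^{1/2}u(s), \tag{7}$$

on an interval of length at most $K$. The coefficients are piecewise constant, and $H(s)$ is symmetric with $0\preceq H(s)\preceq I$. Put

$$G(s)=\begin{pmatrix}-H(s)&f(s)\\0&0\end{pmatrix},\qquad J_0=I,\qquad J_k=\int_{s_1<\dots<s_k}G(s_k)\cdots G(s_1)\,ds.$$

The solution map over the interval is $(\Phi,c^\star)=\sum_{k\ge0}J_k$. By Stirling's formula, we can choose $m=O(K)$ such that

$$\gamma:=(1+K)^2\sum_{k>m}\frac{K^{k-1}}{(k-2)!}\le\tfrac12e^{-K}\le\eta. \tag{8}$$

**Lemma 3.3 (Truncation).** *Let $(B,c)=\sum_{k\le m}J_k$. Then $B$ is $\gamma$-close to $\Phi$, and*

$$|c^\star|_\Phi\le\|u\|_{L^2},\qquad |c-c^\star|_\Phi\le\gamma\|u\|_{L^2}.$$

*Proof.* Let $v(s)$ solve the unforced equation from $v$. Then $2\|H^{1/2}v(\cdot)\|_{L^2}^2=d_\Phi(v)^2$, and so $|v(s)-v|\le\sqrt K\,d_\Phi(v)$. For the constant vector $v$, it follows that

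$$\|H^{1/2}v\|_{L^2}\le(1+K)d_\Phi(v),\qquad \int|H(s)v|\,ds\le\sqrt K(1+K)d_\Phi(v).$$

Reversing time gives the same bounds for $y$, with $d_\Phi^*(y)$. Also $\int|f|\le\sqrt K\|u\|_{L^2}$.

In a term of order $k\ge2$, apply these bounds to the two outer factors. The other factors contribute at most $K^{k-2}/(k-2)!$. Summing over $k>m$ proves both error estimates.

Finally, $\langle y,c^\star\rangle=\int\langle H^{1/2}y(s),u(s)\rangle\,ds$, where $y(s)$ is the adjoint solution ending at $y$. Since $2\|H^{1/2}y(\cdot)\|_{L^2}^2=d_\Phi^*(y)^2$, Cauchy–Schwarz bounds $|c^\star|_\Phi$. ∎

We measure the duration of an invertible contraction by

$$\operatorname{cost}(A)=-\log|\det A|.$$

A direction that has already been erased still contributes to this cost. The next construction slows the decay in such directions until it is comparable with the decay in the surviving ones.

Fix $0\le p<n$. Let $(B_i,c_i)_{i\in\mathbb Z}$ be a system on $\mathbb R^{2n}$ whose inputs $c_i$ and states $\xi_i$ vanish for $i<0$. Assume that each $B_i$ is invertible and that $\sigma_{p+1}(B_i)\le2\eta$.

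Let $\varphi$ equal $0$ on $[0,3\eta]$ and the identity on $[4\eta,1]$. Let $\psi$ equal $0$ on $[0,2\eta]$ and $1$ on $[3\eta,1]$. Interpolate both linearly. From the polar decomposition $B_i=O_iS_i$, define

$$B_i^0=O_i\varphi(S_i),\qquad V_i=\psi(S_i),\qquad Z_i=O_iV_iO_i^\top.$$

Thus $V_i$ and $Z_i$ are soft projections onto the directions that survive step $i$, before and after that step. They satisfy $Z_iB_i^0=B_i^0V_i=B_i^0$. Put

$$\kappa_i=\max\{1-\sigma_p(B_i),\ 1-\sigma_p(B_{i-1}),\ \|V_i-Z_{i-1}\|^2\}\in[0,1],$$

with $\kappa_i=1$ if $p=0$. Put $\mu_i=(1-8\kappa_i)_+$ and $s_i=\min\{(4\kappa_i-\frac12)_+,\frac12\}$, and define

$$\begin{aligned}
N_i&=\tfrac{1+s_i}2I+\tfrac{1-s_i}2(2V_i-I)(2Z_{i-1}-I),\\
\widehat B_i&=O_i\max\{\varphi(S_i),\mu_i\}N_i,\\
\widetilde B_i&=O_iS_i^+N_i,\qquad S_i^+=\max\{\varphi(S_i),\mu_i,\eta\},\\
\widetilde c_i&=Z_ic_i+(B_i^0-\widehat B_iZ_{i-1})c_{i-1}.
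\end{aligned} \tag{9}$$

The matrices $N_i$, $\widehat B_i$, and $\widetilde B_i$ are contractions.

**Lemma 3.4 (Slowing erased directions).** *Let $\mathcal E_i$ be the energy of $(B_i,c_i)$. The system $(\widetilde B_i,\widetilde c_i)$ has energy at most $16\mathcal E_i$, and its state $w_i$ satisfies*

$$|w_i+(I-Z_i)c_i-\xi_i|\le C\eta\mathcal E_i. \tag{10}$$

*Each $\widetilde B_i$ is invertible, with $\operatorname{cost}(\widetilde B_i)\le\Lambda\kappa_i$. If $p=0$, then $\widetilde c_i=0$. If $p\ge1$, then*

$$\kappa_i\le8(\delta_i+\delta_{i-1}),\qquad\text{where }\delta_i=1-\sigma_p(\widetilde B_i). \tag{11}$$

*Proof.* We write $Z=Z_{i-1}$ and drop the index $i$ elsewhere when convenient. Call $i$ *sharp* if $p\ge1$ and $\sigma_p(B_i),\sigma_p(B_{i-1})\ge3/4$. At a sharp index, $V$ and $Z$ are orthogonal projections of rank $p$, and

$$NN^\top=I-(1-s^2)(V-Z)^2. \tag{12}$$

This matrix commutes with $V$. If $\mu>0$, then $i$ is sharp, $s=0$, and $\max\{\varphi(S),\mu\}=\varphi(S)+\mu(I-V)$.

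(i) *An exact change of system.* If $Zv=v$, then $Nv=(V+s(I-V))v$. Considering the cases $\mu=0$ and $\mu>0$ shows that

$$\widehat B_iv=B_i^0v\qquad\text{whenever }Zv=v. \tag{13}$$

Let $\xi_i^0$ be the state of $(B_i^0,c_i)$. By Lemma 3.2, this system has energy at most $2\mathcal E_i$, and $|\xi_i^0-\xi_i|\le C\eta\mathcal E_i$. The vector $\xi_{i-1}^0-c_{i-1}$ is fixed by $Z$. Hence (13) shows that $\xi_i^0-(I-Z_i)c_i$ is exactly the state of $(\widehat B_i,\widetilde c_i)$.

(ii) *Energy.* Fix $y$, and put $y'=\max\{\varphi(S),\mu\}O^\top y$ and $v=\varphi(S)O^\top y$. Then

$$d_{\widehat B}^*(y)^2=(|y|^2-|y'|^2)+d_N^*(y')^2.$$

At every eigenvalue of $S$ where $\psi\ne0$, we have $\max\{\varphi,\mu\}=\varphi$. Therefore $d_{B^0}^*(Z_iy)^2\le|y|^2-|y'|^2$, which gives $|Z_ic_i|_{\widehat B}\le|c_i|_{B^0}$.

We also claim that $|(B^0-\widehat BZ)^\top y|\le3d_N^*(y')$. If $\mu=0$, then $y'=v$ and $N^\top v=v-(1-s)(I-Z)v$. The claim follows from

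$$(B^0-\widehat BZ)^\top y=(I+(1-s)Z)(I-Z)v,\qquad d_N^*(v)^2\ge\tfrac12|(I-Z)v|^2.$$

If $\mu>0$, then (13) gives $(B^0-\widehat BZ)^\top y=(I-Z)v$. Here $v=Vy'$, so (12) gives $d_N^*(y')\ge|(V-Z)v|=|(I-Z)v|$.

Thus $|\widetilde c_i|_{\widehat B_i}\le|c_i|_{B_i^0}+3|c_{i-1}|$, and $(\widehat B_i,\widetilde c_i)$ has energy at most $8\mathcal E_i$. Since $\widetilde B_i$ is $5\eta$-close to $\widehat B_i$, Lemma 3.2 gives the energy bound and (10). If $p=0$, then all $Z_i$ and $B_i^0$ vanish, so $\widetilde c_i=0$.

(iii) *Cost.* Put $\nu=\max\{\mu,\eta\}$. Treating $\kappa\le1/16$ and $\kappa>1/16$ separately gives $-\log\nu\le16\ell\kappa$. If $\kappa\le1/4$, then (12) gives $\sigma_{\min}(N)^2\ge1-\kappa$. Otherwise $\sigma_{\min}(N)\ge s=1/2$. In both cases $-\log\sigma_{\min}(N)\le4\kappa$. Hence $\operatorname{cost}(\widetilde B)\le2n\cdot20\ell\kappa=\Lambda\kappa$.

(iv) *Surviving directions.* Let $p\ge1$. Since $\varphi(\sigma)\le\sigma$ and $\mu_i\le\sigma_p(B_i)$, we have $\sigma_p(\widetilde B_i)\le\max\{\sigma_p(B_i),\eta\}$. Thus $1-\sigma_p(B_i)\le2\delta_i$ for every $i$. This proves (11) when $i$ is not sharp.

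At a sharp index, put $\theta=\|V-Z\|$ and $M=V+\nu(I-V)$. Then $\sigma_p(\widetilde B)\le\sigma_p(MN)$. The projections have equal rank, so $(V-Z)^2$ attains its norm on the range of $V$. By (12), the matrix $MNN^\top M$ has an eigenvalue at most $1-\frac34\theta^2$ on that range. All its eigenvalues on the complement are at most $\nu^2$. Since $\nu\le1-\kappa/2\le1-\theta^2/2$, we obtain $\delta_i\ge\frac38\theta^2$. All three terms defining $\kappa_i$ are now bounded as required. ∎

### 3.3 Removing one dimension

For an invertible contraction, put

$$\omega_r(A)=-\log\big(\sigma_1(A)\cdots\sigma_r(A)\big).$$

Then $\omega_r(A)\ge1-\sigma_r(A)$. Submultiplicativity of the norm on the $r$-th exterior power gives $\omega_r(AB)\ge\omega_r(A)+\omega_r(B)$.

For $1\le r\le n$, an *$r$-stream* is a system on $\mathbb R^{2n}$ whose transitions are invertible, have cost at most $\Lambda$, and satisfy

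$$\operatorname{cost}(P)\le16\Lambda\,(1+\omega_r(P)) \tag{14}$$

for every product $P$ of consecutive transitions. Thus fewer than $r$ directions survive a window of large cost. A *$0$-stream* is a system whose inputs, and hence states, are zero.

**Proposition 3.5 (One stage).** *Let $1\le r\le n$. A causal procedure converts each $r$-stream, with state $h_t$ and energy $\mathcal E_t$, into an $(r-1)$-stream, with state $h_t'$ and energy $\mathcal E_t'$. It also outputs affine maps $R_t$ with contractive linear parts, and*

$$|h_t-R_t(h_t')|\le C\Lambda\eta\,\mathcal E_t,\qquad \mathcal E_t'\le C\Lambda\,\mathcal E_t. \tag{15}$$

*Proof.* We use the following representation twice. Let $A$ be an invertible contraction with $|b|_A<\infty$, and put $Q=\operatorname{pol}(A)$. Then

$$(A,b)=Q\circ\exp\begin{pmatrix}-H&f\\0&0\end{pmatrix},\qquad H=-\tfrac12\log(A^\top A),\qquad f=\frac{H}{I-e^{-H}}Q^\top b. \tag{16}$$

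The quotient is extended continuously at zero. We have $\operatorname{tr}H=\operatorname{cost}(A)$. The inequality $x\coth(x/2)\le2+x$ shows that $f=H^{1/2}u$ with

$$|u|^2\le(2+\operatorname{cost}(A))\,|b|_A^2. \tag{17}$$

(i) *Rotating frame and intrinsic time.* Set

$$U_0=I,\qquad U_t=\operatorname{pol}(A_t)U_{t-1},\qquad \Delta_t=\operatorname{cost}(A_t),\qquad \tau_t=\sum_{s\le t}\Delta_s.$$

The vector $U_t^\top h_t$ is obtained from $U_{t-1}^\top h_{t-1}$ by applying $\exp G_t$, where $G_t$ is the generator in (16) conjugated by $U_{t-1}$. Run the generator $G_t/\Delta_t$ on $[\tau_{t-1},\tau_t]$. If $\Delta_t=0$, then $G_t=0$ and there is nothing to run.

This gives a solution $g$ of (7) with

$$g(\tau_t)=U_t^\top h_t,\qquad \|u\|_{L^2[0,\tau_t]}\le2\sqrt\Lambda\,\mathcal E_t.$$

Extend it to negative times by $H=I/(2n)$ and $f=g=0$.

(ii) *Chunks.* Chunk $i$ is the interval $[iK,(i+1)K]$. Let $\Phi_i$ be its propagator and $(B_i,c_i)$ its truncated solution map. For $i\ge0$, the chunk contains consecutive whole steps of total cost at least $K-2\Lambda\ge16\Lambda(1+n\ell)$. By (14), $\omega_r(\Phi_i)\ge n\ell$, and so $\sigma_r(\Phi_i)\le\eta$. The same bound is immediate for $i<0$.

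Lemmas 3.2 and 3.3 show that $B_i$ is a contraction with $\sigma_r(B_i)\le2\eta$. Over the chunks completed by step $t$, the system $(B_i,c_i)$ has energy at most $C\sqrt\Lambda\,\mathcal E_t$, and its state satisfies

$$|\xi_i-g((i+1)K)|\le C\eta\sqrt\Lambda\,\mathcal E_t. \tag{18}$$

For $\zeta\in[0,1]$, let $B_i(\zeta)$ be the linear part of $\sum_{k\le m}\zeta^kJ_k$. It is the truncation for the generator $\zeta G$, whose propagator has least singular value at least $e^{-K}$. By (8),

$$\sigma_{\min}(B_i(\zeta))\ge\tfrac12e^{-K}. \tag{19}$$

In particular, $B_i$ is invertible. Apply Lemma 3.4 with $p=r-1$, and write $F_i=(\widetilde B_i,\widetilde c_i)$.

(iii) *Gradual emission.* Emitting $F_i$ at the step where its chunk ends would depend discontinuously on the tokens. We therefore emit it along a path. Put

$$Q_i(\zeta)=\operatorname{pol}\Big(\operatorname{pol}(B_i(\zeta))\,(S_i^+)^\zeta\,\big((1-\zeta)I+\zeta N_i\big)\Big).$$

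The last factor is invertible for $\zeta<1$ because $\|N_i-\frac12I\|\le\frac12$, and for $\zeta=1$ by Lemma 3.4. Thus $Q_i$ is an orthogonal path from $I$ to $\operatorname{pol}(\widetilde B_i)$.

Let $\widetilde G_i$ be the generator of $F_i$ in (16), and define

$$\Gamma_i(\zeta)=Q_i(\zeta)\circ\exp(\zeta\widetilde G_i).$$

This path runs from the identity to $F_i$. The increment $\Gamma_i(\zeta+a)\Gamma_i(\zeta)^{-1}$ has an invertible contractive linear part of cost $a\operatorname{cost}(\widetilde B_i)$. By Lemma 3.3 and (17), it contributes at most $a(2+\Lambda)|\widetilde c_i|_{\widetilde B_i}^2$ to the squared energy.

We traverse $\Gamma_i$ during the second half of chunk $i+1$. For $\tau=(i+1+\theta)K$ with $i\ge-1$ and $\theta\in[0,1]$, put

$$\Gamma(\tau)=\Gamma_i\big((2\theta-1)_+\big)F_{i-1}\cdots F_{-1},\qquad (A_t',b_t')=\Gamma(\tau_t)\Gamma(\tau_{t-1})^{-1}. \tag{20}$$

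The new state is $h_t'=\Gamma(\tau_t)(0)$. Summing the energies of the increments gives $\mathcal E_t'\le C\Lambda\mathcal E_t$. Since $\Delta_t\le K/4$, each new update is an increment of a single $\Gamma_i$, so its cost is at most $\Lambda$.

If $r=1$, the new inputs vanish. Otherwise, a product $P$ of consecutive new transitions consists of at most two increments and a possibly empty product $\widetilde B_k\cdots\widetilde B_j$. By (11),

$$\operatorname{cost}(P)\le2\Lambda+\Lambda\sum_{i=j}^k\kappa_i\le3\Lambda+16\Lambda\sum_{i=j}^k\delta_i\le16\Lambda(1+\omega_{r-1}(P)).$$

In both cases, the new system is an $(r-1)$-stream.

(iv) *Readout.* Let $T_i$ be translation by $(I-Z_i)c_i$. For $\tau_t=(i+1+\theta)K$, let $\Psi_t$ be the truncated solution map on $[(i+1)K,\tau_t]$. Define $R_t=U_t\Psi_tY_t$, where

$$Y_t=\begin{cases}(1-2\theta)\,(B_i,c_i)\,T_{i-1}+2\theta\,T_iF_i,&\theta\le\frac12,\\[2pt] T_iF_i\,\Gamma_i(2\theta-1)^{-1},&\theta\ge\frac12.\end{cases} \tag{21}$$

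The linear part of $R_t$ is a contraction.

If $\theta\le1/2$, then $h_t'=w_{i-1}$, so $Y_t(h_t')$ is a convex combination of $B_iT_{i-1}(w_{i-1})+c_i$ and $T_i(w_i)$. If $\theta\ge1/2$, it equals $T_i(w_i)$. By (10) and (18), both vectors are within $C\eta\sqrt\Lambda\,\mathcal E_t$ of $g((i+1)K)$. By Lemma 3.3, applying $\Psi_t$ adds an error of the same order. This proves (15). ∎

### 3.4 Proof of the theorem and resource bounds

*Proof of Theorem 3.1.* We first treat systems of bounded energy, and then reduce tokens in $\mathfrak B_n$ to that case.

(i) *The initial stream.* Take any system on $\mathbb R^n$. For each of its transitions $A$, define

$$W=\begin{pmatrix}A&-\eta(I-AA^\top)\\ \eta(I-A^\top A)&A^\top\end{pmatrix},\qquad \lambda=\sigma_{\min}(W),\qquad A^\circ=\begin{pmatrix}I&0\\0&\lambda I\end{pmatrix}W.$$

With the increasing function $k(x)=x+\eta^2(1-x)^2$, we have

$$WW^\top=k(AA^\top)\oplus k(A^\top A).$$

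The two blocks have the same spectrum, and $\eta\le\lambda\le1$. It follows that $\sigma_n(A^\circ)\le\lambda$, and that

$$\operatorname{cost}(A^\circ)\le3n\log(1/\lambda)\le\min\{\Lambda,\ 3n\,\omega_n(A^\circ)\}.$$

By Cauchy–Schwarz, $W$ is $\eta$-close to $A\oplus A^\top$. Hence $A^\circ$ is $\eta$-close to $A\oplus\lambda A^\top$. Lemma 3.2 now shows that $(A_t^\circ,(b_t,0))$ is an $n$-stream of energy at most $2\mathcal E_t$, with state within $8\eta\mathcal E_t$ of $(h_t,0)$.

Apply Proposition 3.5 for $r=n,\dots,1$. The last stream has zero state. Apply the $n$ readout maps to zero in reverse order, and keep the first $n$ coordinates. These maps do not amplify errors, so the result satisfies

$$|\widehat h_t-h_t|\le\eta\,(C\Lambda)^{n+1}\mathcal E_t. \tag{22}$$

(ii) *Preserving the ball bounds the discounted energy.* Let $(A,b)\in\mathfrak B_n$. For unit $y$, we have $|A^\top y|+|\langle y,b\rangle|\le1$. Thus $A$ is a contraction, and $|\langle y,b\rangle|\le d_A^*(y)^2$ whenever $|y|\ge1$.

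Put $q=1-\|A\|^2$. Given $y$, choose a unit vector $y_0$ with $d_A^*(y_0)^2=q$ and $\langle y,y_0\rangle\ge0$. For every $a>0$,

$$a|\langle y,b\rangle|\le q+d_A^*(y_0+ay)^2\le3q+2a^2d_A^*(y)^2.$$

Optimizing over $a$ gives $|b|_A^2\le24q$.

Set $\alpha=1-q/2$ and $\check A=A/\sqrt\alpha$. These depend continuously on the token. The matrix $\check A$ is a contraction with $d_{\check A}^*(y)^2\ge d_A^*(y)^2/2$. Hence $|b|_{\check A}^2\le96(1-\alpha)$.

For fixed $t$, the target $h_t$ is the final state of the system

$$\big(\check A_s,\ \sqrt{\alpha_{s+1}\cdots\alpha_t}\;b_s\big)_{s\le t}. \tag{23}$$

Its squared energy is at most $96\sum_{s\le t}(1-\alpha_s)\alpha_{s+1}\cdots\alpha_t\le96$.

(iii) *Scan realization.* Proposition 5.1 implements each stage with one rotation layer and $m$ gate layers of width $O(n^2)$. Its coordinates are of two kinds. *Control* coordinates depend only on the transitions. *Signal* coordinates lie in gate layers and are linear in the inputs.

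Feed $(\check A_t,b_t)$ to the composed stages of step (i), and multiply all signal coordinates by $\sqrt{\alpha_t}$ before each update. This preserves the form (3). By linearity, the state at step $t$ equals the state that the unmodified stages reach on (23).

All systems (23) have energy below $10$, so (15) bounds the energies of all their derived streams. Proposition 5.1 therefore makes the stack regular. By (22), its uniform error is at most $10e^{-\ell}(Cn\ell)^{n+1}$. This is at most $\varepsilon$ when $\ell$ is a sufficiently large absolute multiple of $n\log(2n)+\log(1/\varepsilon)$. There are $nm=O(n^3\ell^2)$ gate layers. ∎

## 4 Forgetting creates rotations that require depth

Each stage above begins by removing a rotation. We now show that these rotations cannot be collected into fewer layers, even at the price of arbitrary width.

**Theorem 4.1 (Rotation depth).** *Let a compact set $X\subseteq\mathfrak B_n$ contain a token $(0,u)$ with $|u|=1$, and the tokens $(I-\beta kk^\top,0)$ for all unit $k$ and $\beta\in\{1,2\}$. Every regular stack over $X$ with fewer than $n$ rotation layers has uniform error at least $1$.*

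*If only $\beta=1$ is assumed and $n\ge2$, the same holds for stacks with fewer than $n-1$ rotation layers.*

The zero output has error $1$. Theorems 3.1 and 4.1 therefore show that the least number of rotation layers for $\mathfrak B_n$ is exactly $n$, at every accuracy $0<\varepsilon<1$.

We use the following standard fact (Hindman and Strauss, 2012, Chapters 1–2). Let $S$ be a nonempty compact Hausdorff space with a semigroup operation such that $p\mapsto pq$ is continuous for every $q$. Then $S$ contains an idempotent $e$ for which $eSe$ is a group.

*Proof.* Write $P_V$ for the orthogonal projection onto $V$, and extend the elements of $O(V)$ by zero on $V^\perp$. Say that a matrix semigroup is *full on $V$* if it contains $O(V)$ and every $P_W$ with $0\ne W\subseteq V$.

(i) *Projections generate rotations.* Let $\dim V\ge2$, and suppose that a closed semigroup contains the projections onto all hyperplanes of $V$. We claim that it is full on every hyperplane $W$ of $V$.

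Fix a unit vector $v\in W$. Turn $W$ through the angle $\pi$ in the plane spanned by $v$ and the normal of $W$ in $V$. Project onto $W$, and then onto $N$ equally spaced positions along this turn. The product fixes $W\cap v^\perp$, annihilates $W^\perp$, and sends $v$ to $-\cos^N(\pi/N)v$. Its limit is a reflection of $W$, and reflections generate $O(W)$. Products of commuting hyperplane projections give the smaller projections.

(ii) *Limits of words.* Let $\Omega$ be the closure of the reachable stack states. A word of tokens with $b=0$ determines a continuous self-map of $\Omega$ and a matrix. Let $E$ be the closure of the set of these pairs, with pointwise convergence for the maps. This is an Ellis semigroup: it is compact, and each map $p\mapsto pq$ is continuous. Its matrix component $\pi$ is a continuous homomorphism.

The form (3) survives composition and pointwise limits. Thus $(pz)^{\le j}$ depends only on $z^{\le j}$. For fixed $z^{<j}$, the element $p$ acts on $z^j$ by an affine map whose linear part has the type of layer $j$. To see the latter, pass to a subnet on which the linear parts converge.

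Let $\Omega^*$ be the closure of the pairs $(z_t,h_t)$ that occur for $t\ge1$. It is invariant under $(z,h)\mapsto(pz,\pi(p)h)$. The uniform error bounds $|\rho(z)-h|$ throughout $\Omega^*$.

We construct, for each $j=0,\dots,L$, a pair $(z,h)\in\Omega^*$ and a subspace $V$ such that $h$ is a unit vector in $V$ and the closed semigroup

$$S_j(z)=\{p\in E:(pz)^{\le j}=z^{\le j}\}$$

has a matrix image that is full on $V$. A gate layer will leave $V$ unchanged. A rotation layer will lower its dimension by one.

For $j=0$, use the pair reached by the loading token. In the first case of the theorem, take $V=\mathbb R^n$. In the second, step (i) lets us take a hyperplane containing $u$. The assumed number of rotation layers keeps $\dim V\ge1$ throughout.

For the inductive step, put $S=S_{j-1}(z)$. It acts on the bounded set $F$ of layer-$j$ states in $\Omega$ that lie over $z^{<j}$.

(iii) *A gate layer.* Apply the semigroup fact to $S\cap\pi^{-1}(O(V))$. We obtain a group $G\subseteq S$ with identity $e$. Since $\pi(e)=P_V$, we have $\pi(G)=O(V)$.

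Each $g\in G$ permutes $eF$. In each coordinate, $g$ and $g^{-1}$ act by affine maps with slopes in $[0,1]$. If that coordinate takes at least two values on $eF$, both slopes are $1$. The map is then a translation preserving a bounded set, so it is the identity. If the coordinate takes one value, it is also fixed. Hence $G$ fixes $eF$ pointwise.

If $\dim V=1$, replace $z$ by $ez$. Otherwise, choose a hyperplane $W$ of $V$ containing $h$. The set

$$\{p\in S:pe=p,\ \pi(p)=P_W\}$$

is a nonempty closed semigroup, so it contains an idempotent $f_0$. Then $f=ef_0$ satisfies $f^2=f=ef$ and $\pi(f)=P_W$.

Replace $z$ by $fz$. This changes neither $z^{<j}$ nor $h$, and the new $S_j(z)$ contains both $G$ and $f$. Its matrix image contains $O(V)$ and $P_W$, so it is full on $V$.

(iv) *A rotation layer.* For each hyperplane $W$ of $V$, the semigroup $S\cap\pi^{-1}(P_W)$ contains an idempotent. This idempotent acts isometrically on $F$, and an injective idempotent map is the identity. It therefore belongs to $S_j(z)$.

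Thus the compact semigroup $\pi(S_j(z))$ contains all hyperplane projections of $V$. By step (i), it is full on a hyperplane containing $h$.

(v) *Conclusion.* After the last layer, some $p\in E$ satisfies $pz=z$ and $\pi(p)=-P_V$. Both $(z,h)$ and $(z,-h)$ lie in $\Omega^*$. The single value $\rho(z)$ is at distance at least $1$ from one of $h$ and $-h$. ∎

## 5 Autonomous clocks and continuous selector realization

It remains to implement a stage. A chunk may contain arbitrarily many tokens, and a token may straddle two chunks. We use a circular clock and eight reusable banks of registers.

**Proposition 5.1.** *The procedure of Proposition 3.5 is computed by one rotation layer followed by $m$ gate layers, each of width $O(n^2)$. Each coordinate either depends only on the transitions, or lies in a gate layer and is linear in the inputs.*

*On $r$-streams with any fixed energy bound, the states are bounded. The selectors and the emitted update are continuous on the closures of the sets of arguments that occur. The same holds for $R_t$ as a function of the current state.*

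*Proof.* The rotation layer stores $U_t$. It also stores a unit vector in the plane, which it turns through the angle $2\pi\Delta_t/(8K)$ at step $t$. This vector records $\tau_t$ modulo $8K$.

Each of the eight banks stores matrices $J_1,\dots,J_m$, with $J_k$ in gate layer $k$. Chunk $i$ uses bank $i\bmod8$. For that bank, let $X_t$ be $G_t$ multiplied by the fraction of $[\tau_{t-1},\tau_t]$ lying in chunks congruent to $i$. Put $X_t=0$ if $\Delta_t=0$.

Let $\chi$ be a continuous $8$-periodic function with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[6,7]$. With $J_{0,t}=I$, update the bank by

$$J_{k,t}=\chi(\tau_{t-1}/K-i)\,J_{k,t-1}+\sum_{a=1}^k\frac{X_t^a}{a!}J_{k-a,t-1}. \tag{24}$$

The additive term uses only lower layers. Initialize four banks with the data of chunks $-4,\dots,-1$, and the other four with zero.

Steps have length at most $K/4$, so a bank is erased before it is reused. It then stays zero until its chunk begins. During the chunk, (24) is the concatenation identity for iterated integrals. The bank retains the result as long as $\tau_t\le(i+4)K$. All chunks needed in (20) and (21) are therefore available.

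The last columns of the $J_k$ are the signal coordinates. They are linear in the inputs, as are $b_t'$ and the offset of $R_t$. All other coordinates, and $A_t'$, depend only on the transitions.

Now fix an energy bound. On any interval of length $a\le K$,

$$\int\|G(s)\|\,ds\le a+\sqrt a\,\|u\|_{L^2}. \tag{25}$$

This bounds all registers. It also shows that $G_t\to0$ uniformly as $\Delta_t\to0$, so $X_t$ is continuous even at steps of zero length. Polar factors and logarithms of the transitions are continuous because $|\det A_t|\ge e^{-\Lambda}$. Thus the selectors are continuous.

The data of a completed chunk satisfy the closed conditions $\|B_i\|\le1$, $\sigma_r(B_i)\le2\eta$, and (19). Under these conditions, (9) and $\Gamma_i(\zeta)$ are continuous functions of the two banks involved and of $\zeta$. We need only check the clock values at which the formulas change.

For $\tau_t/K\in[i+\frac54,i+\frac94]$, the emitted update is $\Gamma_i(\zeta_t)\Gamma_i(\zeta_{t-1})^{-1}$, where $\zeta_s$ is $2(\tau_s/K-i-\frac32)$ clipped to $[0,1]$. At either endpoint this is the identity, so neighboring formulas agree.

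The two formulas in (21) agree at $\theta=1/2$. At the boundary $\tau_t=(i+2)K$, the bank of the new chunk is zero, also in the closure by (25). The readout formulas on both sides then equal $U_t(B_{i+1},c_{i+1})T_i$. Finitely many closed arcs cover the clock circle, so these agreements prove continuity. ∎

## 6 Relation to existing universal approximation theorems

Maruyama (2026) treats every continuous causal map, with one diagonal layer, on a fixed horizon. Muça Cirone et al. (2024) show that chained diagonal layers compute iterated integrals and hence approximate dense recurrences on compact sets of paths. Our registers use that idea. Heo et al. (2026) quantify how approximation error decreases with depth. Theorem 3.1 covers a narrower class of targets than finite-horizon universality, but neither its error nor its size depends on the duration or total variation of the input.

Fading-memory theorems obtain uniformity in time by discarding the remote past (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018; Hanson and Raginsky, 2019). A damped and rescaled delay line preserves a ball, so our theorem with a continuous readout covers discrete-time fading-memory targets on compact inputs. It also covers targets whose dependence on a past token never decays.

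The closest structural precedent is the decomposition of finite automata into reset and permutation components (Krohn and Rhodes, 1965). It underlies results on nonnegative gates (Sarrof et al., 2024), unitary–Mamba hybrids (Karuvally et al., 2025), and complex diagonal layers (Shakerinava et al., 2026). The Orbit preprint (2026) proves a cascade theorem for finite groups in exact arithmetic, under essentially the regularity convention of Definition 2.1. These results concern finite-state targets. Here both the transitions and their rates of loss vary continuously.

Several tools in our proofs are classical.

- Induction on surviving dimension parallels induction on image size in proofs of the Krohn–Rhodes theorem.
- The alternation of stabilizers in Theorem 4.1 follows the complexity lower bounds of Rhodes and Tilson (1971). We transfer it to compact semigroups and obtain new groups from the Zeno effect for repeated projections (Misra and Sudarshan, 1977).
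- The energy identity in Lemma 3.2 comes from dilation theory (Sz.-Nagy et al., 2010). Perturbations of the form (5) go back to Shmul'yan (1980).
- The comparison of a trajectory with its starting vector in Lemma 3.3 is familiar from adaptive identification (Anderson, 1977).
- For true projections and $s_i=0$, the matrix $N_i$ is the standard intertwiner of two projections (Kato, 1966).

To our knowledge, the length-uniform decomposition and its exact rotation depth are new.

## 7 Conclusion

Every ball-preserving affine recurrence on $\mathbb R^n$ is a uniform limit, over all lengths, of regular stacks of diagonal gates and $n$ rotation layers. Polynomial state size suffices, and no smaller number of rotation layers suffices for the whole class. All forgetting can thus be assigned to diagonal selectivity, provided that lossless mixing is available at enough distinct depths.

The results have definite limits. Our rotation layers are dense, and the construction assumes exact arithmetic and exact selectors. We do not prove that approximating the selectors by neural networks preserves the guarantee at all lengths. The lower bound concerns a fixed stack on unbounded lengths and does not say at which length failure first occurs. For products of projections, we leave open whether the optimal count is $n-1$ or $n$. We also leave open which bounded recurrences without an invariant ellipsoid admit such a decomposition.
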